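# The Memory Cost of Fair Unlearning: Deletion Is Hardest When the Data Are Nearly Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion rights require that a person's data can be removed from a trained model, and anti-discrimination rules require that the model stay fair. Oesterling et al. (2024) combined these goals for logistic regression with a convex fairness penalty. We ask how much a learner must remember about its training set to serve such requests, and how much of that cost is due to fairness. Over a broad polynomial range of parameters, we determine the number of bits up to constant factors. The answer is an explicit function of the penalty weight, the size of the smaller group, the disparity of the data, the request size and the accuracy. The upper bound is achieved with exact unlearning, and the lower bound holds for every accurate method. With balanced groups and a large disparity, fairness adds only a constant factor. With a strong penalty and little disparity, one deletion from $n$ points in dimension $d$ can require $\Omega(nd)$ bits, where $O(d\log n)$ bits suffice without the penalty.

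## 1 INTRODUCTION

Models used in lending, health care and criminal justice are trained on personal records whose owners may later withdraw them. *Machine unlearning* aims to honor these requests without repeating the original training run. An attractive approach is to keep a short summary of the training set, such as the fitted parameters and a Hessian, and to answer requests from that summary alone (Sekhari et al., 2021).

The same applications call for fairness across demographic groups. Oesterling et al. (2024) introduced *fair unlearning* for logistic regression with the pairwise penalty of Berk et al. (2017), and proposed a Newton update for it. This penalty depends on the data only through four counts and four feature sums, all of which are easy to update. It therefore looks as though fairness should add almost nothing to the summary.

We show that this impression is wrong. The penalty suppresses one direction in parameter space, and the data determine that direction. When the groups are almost indistinguishable, a single deletion can rotate it by a large angle. Different requests then send the optimum to different places, and the summary must describe the logistic loss at all of them. We calculate the resulting cost.

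Our contributions are as follows.

- We identify one quantity, the *deletion radius*, through which the penalty weight, the minority size and the disparity affect memory.
- We give a scheme whose output has exactly the law of retraining, and bound its memory in terms of this radius.
- We prove a matching lower bound for all methods. To our knowledge, this characterization is new even without a fairness penalty.
- We show that the gradient bound stated for the Newton update of Oesterling et al. cannot hold uniformly in the penalty weight.

## 2 RELATED WORK

**Unlearning.** Cao and Yang (2015) delete data by subtracting it from stored sums. Guo et al. (2020) and Sekhari et al. (2021) combine a Newton step with noise, and the latter store $O(d^2)$ numbers. Doikov and Koloskova (2026) bound the number of passes over the retained data needed to reach a prescribed distance from the retrained optimum. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study space for hypothesis classes, and Radić et al. (2026) prove memorization bounds by decoding the answers to many requests. The closest lower bounds for convex models concern ridge regression. Bhattacharjee et al. (2026) show that exact deletion needs $\Omega(d^2b)$ bits at precision $b$, and Jayraj et al. (2026) use requests to expose private coordinates through a data curation step. Our lower bound follows the same decoding principle, but covers approximate answers and is tight as the accuracy varies. Dexter et al. (2024) study a different space problem, that of approximating the logistic loss itself to relative error.

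**Fairness.** The penalty of Berk et al. (2017) is a convex surrogate for equalized odds (Hardt et al., 2016), related to the linear constraint of Donini et al. (2018). Huang and Vishnoi (2019) study the stability of fair classifiers, and Wang et al. (2022) study the influence of single examples under fairness constraints. Neither considers storage.

**Intersections.** Our objective is that of Oesterling et al. (2024), who analyze the running time of unlearning but not its memory. Our scheme also borrows from privacy and compression. Polynomial summaries of logistic losses appear in Huggins et al. (2017), and noisy Taylor coefficients in Zhang et al. (2012). We store such coefficients by channel simulation (Harsha et al., 2010; Li and El Gamal, 2018), which Liu et al. (2024) use to compress private mechanisms. Balancing a covering number against a divergence follows Yang and Barron (1999).

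## 3 PRELIMINARIES

A dataset $D$ consists of $n$ triples $(x_i,y_i,s_i)$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, $y_i\in\{0,1\}$ and $s_i\in\{a,b\}$. The groups $G_a,G_b$ have sizes $n_a,n_b$. A request is a subset $R\subseteq D$ with $0\le|R|\le m$, where $m\ge1$, and $D'=D\setminus R$. Unmarked norms are Euclidean, and $\log$ has base 2.

**Fairness.** Define the *disparity vector*
$$v_D=\frac1{n_an_b}\sum_{i\in G_a}\sum_{j\in G_b}\mathbf 1[y_i=y_j]\,(x_i-x_j).$$
The objective of Oesterling et al. is
$$\mathcal L(\theta,D)=\frac1{|D|}\sum_i\Big[\ln\big(1+e^{\langle x_i,\theta\rangle}\big)-y_i\langle x_i,\theta\rangle\Big]+\frac\lambda2\|\theta\|^2+\gamma\langle v_D,\theta\rangle^2,$$
and its minimizer is $\theta_D^*$. Let $\mathcal D(n,n_0,\nu)$ be the set of datasets of size $n$ with $n_a,n_b\ge n_0$ and $\|v_D\|=\nu$.

**Unlearning.** We count every data-dependent bit kept after training, including the model.

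**Definition 1 (Scheme).** A scheme consists of a randomized learner $A$, an encoder and an unlearner. The encoder maps $D$ to a prefix-free binary *state*. The unlearner receives the state and the points of $R$, and outputs $\theta^-_{D'}$. The encoder and unlearner share a random tape that is independent of $(D,R)$. The *memory* is the supremum over $D\in\mathcal D(n,n_0,\nu)$ of the expected length of the state.

**Definition 2 (Exactness and accuracy).** A scheme is *exact* if $\theta^-_{D'}$ and $A(D')$ have the same law for every such $D$ and every request. It is *$\alpha$-accurate* if, for all of them,
$$\mathbb E\big[\mathcal L(\theta^-_{D'},D')-\mathcal L(\theta^*_{D'},D')\big]\le\alpha^2 .$$

Laws and expectations include the randomness of the tape. Exactness is $(\epsilon,\delta)$-statistical indistinguishability with $\epsilon=\delta=0$. By strong convexity, $\alpha$-accuracy implies
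$$\mathbb E\|\theta^-_{D'}-\theta^*_{D'}\|^2\le2\alpha^2/\lambda. \tag{1}$$

**Parameter range.** Fix $\lambda>0$ and an integer $K\ge2$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\lambda$ and $K$. We assume throughout that $d$ exceeds such a constant and that
$$md\le n_0\le n/2,\qquad n\le d^K,\qquad 0\le\gamma\le d^K,\qquad d^{-K}\le\alpha\le d^{-1/K}. \tag{2}$$

## 4 FAIR UNLEARNING WITH OPTIMAL MEMORY

### 4.1 The Deletion Radius

Put $\zeta=m/n_0$ and define
$$\rho=\frac mn+\frac{\gamma\zeta(\nu+\zeta)}{1+\gamma(\nu+\zeta)^2}. \tag{3}$$
Up to constants, $\rho$ is the farthest that a request can move the optimum (Lemmas 1 and 4). Its first term comes from the logistic loss and its second from the penalty.

Let $k_*$ be the least integer with $d^{k_*}\ge n$, and let $N_k=\min\{d^k,n\}$. The optimal memory will be
$$\Psi=d\sum_{k=0}^{k_*}N_k\log\Big(1+\frac{\rho^k}{\alpha N_k}\Big). \tag{4}$$
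The $k$th term pays for the $k$th Taylor coefficient of the logistic gradient on a ball of radius $\rho$. The term $k=0$ has order $d\log d$.

### 4.2 The Unlearning Algorithm

Let $\phi(u)=1/(1+e^{-u})$, and let
$$g_D(\theta)=\frac1{|D|}\sum_i\big(\phi(\langle x_i,\theta\rangle)-y_i\big)x_i$$
be the logistic gradient. Write $\mathbb B$ for the ball of radius $1/\lambda$ about the origin, $\Pi$ for projection onto it, and $q=(1+4\lambda)^{-1/2}$.

**Noisy Training.** The learner first rounds each feature coordinate toward zero to a multiple of $d^{-4K}$. Bars denote rounded data. It then runs noisy proximal gradient descent from $\theta_0=0$:
$$\tilde\theta_{t+1}=H^{-1}\big(\theta_t-4g_{t,\bar D}(\theta_t)-4b_t\big),\qquad \theta_{t+1}=\Pi\tilde\theta_{t+1}. \tag{5}$$
Here $H=(1+4\lambda)I+8\gamma v_{\bar D}v_{\bar D}^\top$, and the vectors $b_t\sim\mathcal N(0,q^{2t}I/d)$ are independent. The output is $\tilde\theta_T$, where $q^T$ is a sufficiently small constant multiple of $\alpha$.

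The function $g_{t,D}$ is $g_D$ with $\phi$ replaced by $\phi_t$. For $t$ below a constant $t_0$, we let $\phi_t$ be a fixed polynomial within $q^t$ of $\phi$ on $[-1/\lambda,1/\lambda]$. For $t\ge t_0$ we take $\phi_t=\phi$. The polynomials ensure that Taylor expansions are valid even at the earliest iterates.

**Stored Summary.** The encoder stores a point $\theta_\circ$ near $\theta_D^*$, together with the counts and sums that determine $v_{\bar D}$. For each step $t$, it also stores all Taylor coefficients of $g_{t,\bar D}$ at $\theta_\circ$, each perturbed by Gaussian noise. Channel simulation describes these infinitely many noisy numbers with finitely many bits.

**Model Update.** The unlearner runs (5) for $D'$. At each step it evaluates the noisy Taylor series and subtracts the contribution of $R$. The error in the result is an isotropic Gaussian whose variance is known and is smaller than that of $b_t$. The unlearner adds independent noise to make up the difference. This removes all dependence of the output law on $\theta_\circ$ and on the deleted points.

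**Runtime Complexity.** The learner makes $O(\log(1/\alpha))$ passes over the data. The encoder and unlearner are information-theoretic constructions, and we make no claim about their running time.

### 4.3 Theoretical Guarantees

**Theorem 1 (Exact unlearning).** *There is a constant $\rho_0=\rho_0(\lambda)>0$ such that, if $\lambda\ge1$ or $\rho\le\rho_0$, an exact and $\alpha$-accurate scheme exists with memory at most $C\Psi$.*

**Theorem 2 (Optimality).** *Let $\nu\le1/32$, and suppose that $m\ge K$ or $n_0\ge n/K$. Every scheme that satisfies (1) for all datasets in $\mathcal D(n,n_0,\nu)$ and all requests has memory at least $c\Psi$.*

Theorem 2 does not assume indistinguishability. Where both theorems apply, the optimal memory is therefore of order $\Psi$ for every $(\epsilon,\delta)$. It is also the same whether accuracy is measured by excess loss or by parameter distance. Both theorems are proved in the Appendix.

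If $\lambda<1$ and $\rho>\rho_0$, we prove only the lower bound. Storing the rounded dataset takes $O(nd\log d)$ bits, which matches it within a logarithmic factor when $\alpha\le1/n$.

## 5 CONSEQUENCES

Table 1 evaluates (4) for a single deletion.

| Penalty and disparity | $\rho$ | $\alpha=n^{-1/2}$ | $\alpha=n^{-1}$ | $\alpha=n^{-2}$ |
|---|---|---|---|---|
| $\gamma=0$ | $n^{-1}$ | $d\log n$ | $d\log n$ | $d^2\log n$ |
| $\gamma=n^2,\ \nu=1/32$ | $n^{-1}$ | $d\log n$ | $d\log n$ | $d^2\log n$ |
| $\gamma=n^2,\ \nu=n^{-1/2}$ | $n^{-1/2}$ | $d\log n$ | $d^2$ | $nd$ |
| $\gamma=n^2,\ \nu=0$ | $1$ | $d^2$ | $nd$ | $nd\log n$ |

*Table 1: Optimal memory in bits, up to constants, for $m=1$, $n_0=n/2$, $d=\sqrt n$ and $\lambda=1$.*

**Strength of the Penalty.** For $\gamma\ge1$, the maximum of $\rho$ over $\nu$ has order $\min\{1,\sqrt\gamma\,m/n_0\}$, and this order is reached at $\nu\asymp\gamma^{-1/2}$. Until the radius saturates, fairness thus acts in (4) as if the request were larger by a factor of $\sqrt\gamma\,n/n_0$.

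**Disparity of the Data.** Once $\gamma\ge(\nu+\zeta)^{-2}$, we have $\rho\asymp\zeta/(\nu+\zeta)$, so less disparity means more memory. Small values of $\nu$ arise naturally. For i.i.d. data whose features are independent of the group given the label, $v_D$ is sampling noise of size $O(n_0^{-1/2})$. Our hard datasets, however, are worst-case constructions at the given value of $\nu$.

**Small Minorities.** When $\gamma$ and $\nu$ are constants, $\rho\asymp m/n_0$. Even a mild penalty makes the size of the minority, in place of the sample size, control the radius.

**Comparison with Newton Updates.** For $\gamma=0$, the update of Sekhari et al. (2021) stores $O(d^2)$ numbers and adds noise of norm about $\sqrt d\,(m/n)^2$ at fixed $(\epsilon,\delta)$. With $O(d^2\log d)$ bits, Theorem 1 gives exact unlearning with error $O((m/n)^2/d)$. This is smaller by a factor of $d^{3/2}$, although it lacks their computational efficiency.

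Oesterling et al. (2024, Theorem 1) state an $O(1/n)$ bound on the gradient after their update, for balanced groups and with no dependence on $\gamma$. Appendix A.3 gives a counterexample for large $\gamma$.

## 6 CONCLUSION

We have determined how a convex fairness penalty changes the memory needed for unlearning. The penalty is cheap to store, but it can greatly enlarge the region on which the predictive loss must be remembered. Our results concern one batch of deletions, and they certify the released model, not the internal state. An efficient implementation with optimal memory, sequences of requests, and sharp bounds when $\lambda$ is small and $\rho$ is large are left open.

## A APPENDIX

### A.1 Proof of Theorem 1

The proof rests on three lemmas.

**Lemma 1 (Sensitivity).** *Every minimizer $\theta_D^*$ lies in $\mathbb B$. For any two datasets,*
$$\|\theta^*_{D_1}-\theta^*_{D_2}\|\le\frac1\lambda\sup_{\mathbb B}\|g_{D_1}-g_{D_2}\|+C\|v_{D_1}-v_{D_2}\|\max_{v\in[v_{D_1},v_{D_2}]}\frac{\gamma\|v\|}{1+\gamma\|v\|^2}. \tag{6}$$
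*In particular, $\|\theta_D^*-\theta^*_{D'}\|\le C\rho$ for every $D\in\mathcal D(n,n_0,\nu)$ and every request.*

*Proof.* For an arbitrary vector $v$, consider the stationarity equation
$$g_D(\theta)+\lambda\theta+2\gamma\langle v,\theta\rangle v=0. \tag{7}$$
Since $\|g_D\|\le1$, inner products with $\theta$ and $v$ give
$$\|\theta\|\le1/\lambda,\qquad|\langle v,\theta\rangle|\le\frac{\|v\|}{\lambda+2\gamma\|v\|^2}.$$
By strong convexity, changing $g_{D_1}$ to $g_{D_2}$ with $v$ fixed moves the solution by at most the first term of (6).

Next move $v$ along the segment with velocity $e=v_{D_2}-v_{D_1}$. Differentiating (7) gives
$$(H_0+2\gamma vv^\top)\dot\theta=-2\gamma\big(\langle e,\theta\rangle v+\langle v,\theta\rangle e\big),$$
where $\lambda I\preceq H_0\preceq(\lambda+\frac14)I$. The Sherman–Morrison formula gives $\|(H_0+2\gamma vv^\top)^{-1}v\|\le C\|v\|/(1+\gamma\|v\|^2)$. Hence $\|\dot\theta\|\le C\gamma\|e\|\|v\|/(1+\gamma\|v\|^2)$, which proves (6).

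A request removes at most a fraction $m/n$ of the points and a fraction $\zeta$ of the cross-group pairs. Thus $\|g_D-g_{D'}\|\le2m/n$ and $\|v_D-v_{D'}\|\le4\zeta$. If $\nu\ge8\zeta$, then $\|v\|\asymp\nu+\zeta$ on the whole segment, and (6) is at most $C\rho$. Otherwise $\|v\|\le12\zeta$ on the segment. As both minimizers lie in $\mathbb B$, their distance is then at most $C(m/n+\min\{1,\gamma\zeta^2\})\le C\rho$. ∎

Let $\mathcal C_k$ be the convex hull of the tensors $u_0\otimes\dots\otimes u_k$ with all $\|u_i\|\le1$. For a tensor $G$ of order $k+1$, put $\|G\|_{\rm inj}=\sup_{X\in\mathcal C_k}\langle G,X\rangle$. Write $G[h]\in\mathbb R^d$ for the contraction of its last $k$ indices with $h$.

If $G$ has independent standard Gaussian entries, then $G[h]\sim\mathcal N(0,\|h\|^{2k}I)$ and
$$\mathbb E\|G\|_{\rm inj}\le C(k+1)\sqrt d. \tag{8}$$
To see (8), restrict each $u_i$ to a net of mesh $1/(2k+2)$. This loses a factor of at most 2 and leaves a maximum of at most $(6k+6)^{d(k+1)}$ Gaussians.

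**Lemma 2 (Covering).** *For $k\ge0$ and $\omega>0$, the set $\omega\mathcal C_k$ can be covered by $2^B$ Euclidean balls of radius $r$, where $B$ is a nonnegative integer and*
$$B+dr^2\le C(k+1)^2d^{k+1}\log(1+\omega/d^k)\le C'(k+1)^2d\omega .$$
*For $\omega\le1$, one ball centered at zero suffices.*

*Proof.* For $\omega\le1$, take $B=0$ and $r=\omega$.

Sudakov's inequality (Vershynin, 2018, Section 7.4) states that the logarithm of the covering number of a set $S$ at radius $r$ is at most $C(\mathbb E\sup_{X\in S}\langle G,X\rangle)^2/r^2$. By (8), this is at most $C(k+1)^2d\omega^2/r^2$ for $S=\omega\mathcal C_k$. For $1<\omega\le d^k$, take $r=\sqrt\omega$.

For $\omega>d^k$, first cover at radius $\omega d^{-k/2}$, which costs $C(k+1)^2d^{k+1}$ bits. Then cover each ball at radius $r=d^{k/2}$. The volume bound in dimension $d^{k+1}$ adds at most $d^{k+1}\log(3\omega/d^k)$ bits. ∎

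**Lemma 3 (Poisson functional representation; Li and El Gamal, 2018, proof of Theorem 1).** *Let $Q$ be a probability measure on a Polish space. Let $\tilde Y_1,\tilde Y_2,\dots$ be independent samples from $Q$, attached to the arrival times of an independent unit-rate Poisson process. For any $P\ll Q$, an index $I$ can be chosen as a function of $P$ and this marked process so that $\tilde Y_I\sim P$ and $\mathbb E\log I\le\mathrm{KL}(P\|Q)+2$.*

The index has a prefix-free description of length at most $2\log I+1$.

#### A.1.1 Proof of Theorem 1

**Step 1: accuracy.** Run (5) on $\bar D'$, and put $e_t=\|\theta_t-\theta^*_{\bar D'}\|$. By (7), the minimizer is a fixed point of $\theta\mapsto H^{-1}(\theta-4g_{\bar D'}(\theta))$. The map $\theta\mapsto\theta-4g_{\bar D'}(\theta)$ is 1-Lipschitz, and $\|H^{-1}\|\le q^2$. Therefore
$$e_{t+1}\le q^2\big(e_t+4q^t+4\|b_t\|\big). \tag{9}$$
It follows that $(\mathbb Ee_t^2)^{1/2}\le Cq^t$.

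Define $\|z\|_v^2=\|z\|^2+\gamma\langle v,z\rangle^2$. For $v=v_{\bar D'}$ we have $\|H^{-1}z\|_v\le2\|z\|$. The last step is not projected, so
$$\mathbb E\|\tilde\theta_T-\theta^*_{\bar D'}\|_{v_{\bar D'}}^2\le Cq^{2T}.$$

Rounding moves each feature vector by at most $d^{1/2-4K}$. Hence $\|z\|_{v_{D'}}\le2\|z\|_{v_{\bar D'}}$, and (6) gives
$$\|\theta^*_{\bar D'}-\theta^*_{D'}\|_{v_{D'}}\le C(1+\gamma)d^{1/2-4K}=o(d^{-K}).$$
The excess loss at any $\theta$ is at most $C\|\theta-\theta^*_{D'}\|^2_{v_{D'}}$. So the learner is $\alpha$-accurate for some $T$ with $q^{-T}\le C/\alpha$ and $T\le C\log d$.

**Step 2: the noisy coefficients.** Store the count and rounded feature sum for each of the four combinations of group and label. These determine $v_{\bar D'}$ exactly once $R$ is given. Also store a point $\theta_\circ\in\mathbb B$ within $1/n$ of $\theta_D^*$. Together these take $O(d\log d)$ bits.

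Let $C_0$ be an absolute constant, to be fixed in Step 3. By (9), there is a constant $C_1$, independent of $t_0$, such that $e_t\le C_1q^t$ whenever $\|b_s\|\le C_0q^s$ for all $s<t$. By Lemma 1 and the rounding estimate, $\|\theta^*_{\bar D'}-\theta_\circ\|\le C_2\rho$ for every request. Under the same condition on the noise, we therefore have
$$\|\theta_t-\theta_\circ\|\le r_t:=\min\{2/\lambda,\ C_1q^t+C_2\rho\}. \tag{10}$$
Choose $t_0$ with $C_1q^{t_0}\le1$, and set $\rho_0=1/C_2$. Either hypothesis of the theorem gives $r_t\le2$ for $t\ge t_0$.

Define
$$X_{t,k}=\frac1{n\,k!}\sum_{i=1}^n\Big(\phi_t^{(k)}(\langle\bar x_i,\theta_\circ\rangle)-y_i\mathbf 1[k=0]\Big)\bar x_i^{\otimes(k+1)}.$$
The sigmoid is bounded and analytic on the strip $|\operatorname{Im}z|\le3$. Cauchy's estimate gives $|\phi^{(k)}(u)|/k!\le C3^{-k}$ for real $u$. After enlarging $C$, the same bound holds on $[-1/\lambda,1/\lambda]$ for the finitely many polynomials $\phi_t$. Thus $X_{t,k}\in C3^{-k}\mathcal C_k$, and
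$$g_{t,\bar D}(\theta)=\sum_{k\ge0}X_{t,k}[\theta-\theta_\circ]\qquad\text{whenever }\|\theta-\theta_\circ\|\le r_t .$$

Step 4 will supply the unlearner with
$$Y_{t,k}=\sqrt d\,\beta_{t,k}X_{t,k}+G_{t,k},\qquad\beta_{t,k}=8q^{-t}(4r_t/3)^k,$$
for all $t<T$ and $k\ge0$. Here the $G_{t,k}$ are independent standard Gaussian tensors. The tape also holds independent vectors $Z_t\sim\mathcal N(0,I)$.

**Step 3: exactness.** Suppose that $\theta_t$ satisfies (10), and put $h=(\theta_t-\theta_\circ)/r_t$. The unlearner computes
$$\sum_k\frac{Y_{t,k}[\theta_t-\theta_\circ]}{\sqrt d\,\beta_{t,k}}=g_{t,\bar D}(\theta_t)+\frac{q^t}{8\sqrt d}\sum_k(3/4)^kG_{t,k}[h].$$
It multiplies by $n$, subtracts the terms belonging to $\bar R$, and divides by $n-|R|\ge n/2$. The result is $g_{t,\bar D'}(\theta_t)$ plus noise.

The iterate $\theta_t$ depends only on the random variables of earlier steps. Conditionally on them, the noise is $\mathcal N(0,\sigma_t^2I)$, where $\sigma_t^2\le q^{2t}/(7d)$ is a known function of $\|h\|$ and $|R|$. The unlearner adds $(q^{2t}/d-\sigma_t^2)^{1/2}Z_t$. The total noise $b_t$ then has conditional law $\mathcal N(0,q^{2t}I/d)$.

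It remains to ensure (10). Call step $t$ *good* if
$$\sum_k(3/4)^k\|G_{t,k}\|_{\rm inj}+\|Z_t\|\le C_0\sqrt d .$$
On a good step, $\|b_t\|\le C_0q^t$ for every request. The left side has mean $O(\sqrt d)$ by (8), and it is a 2-Lipschitz function of the Gaussian entries. By Gaussian concentration, we can choose $C_0$ so that each step is bad with probability at most $e^{-d}$.

The encoder can tell which steps are good. If some step is bad, it also stores the first bad index and all of $\bar D$. This adds $O(1+Te^{-d}nd\log d)=O(1)$ bits in expectation.

Up to and including the first bad step, (10) holds by induction, and the unlearner proceeds as above. At later steps it computes the gradient from $\bar D'$ and takes $b_t=q^tZ_t/\sqrt d$. The rule used at step $t$ is determined by the earlier steps, and both rules give $b_t$ the required conditional law. The whole trajectory therefore has the law of (5) on $\bar D'$.

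**Step 4: memory.** The encoder will specify centers $c_{t,k}$ that approximate $X_{t,k}$. Apply Lemma 3 with the marked process on the tape. Let $Q$ be the standard Gaussian product measure on all tensor entries, and let $P$ be its shift by $\big(\sqrt d\,\beta_{t,k}(X_{t,k}-c_{t,k})\big)_{t,k}$. Adding $\sqrt d\,\beta_{t,k}c_{t,k}$ to the selected sample produces exactly the variables of Step 2. The expected cost is
$$\text{(bits for the centers)}+O\Big(1+d\sum_{t,k}\beta_{t,k}^2\|X_{t,k}-c_{t,k}\|^2\Big). \tag{11}$$
The sum will be finite, which also ensures that $P\ll Q$.

For $t<t_0$, only $O(1)$ of the tensors can be nonzero, and for these $\beta_{t,k}\le C$. By Lemma 2 they contribute $O(d)$ to (11).

For $t\ge t_0$, the tensor $X_{t,k}=X_k$ does not depend on $t$, so we use one center for each $k$. Put $\beta_k=\sum_{t_0\le t<T}\beta_{t,k}$. Since $\sum_{t\ge t_0}\beta_{t,k}^2\le\beta_k^2$, it suffices to apply Lemma 2 to $\beta_kX_k\in\omega_k\mathcal C_k$, where
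$$\omega_k=C\sum_{t_0\le t<T}q^{-t}(4r_t/9)^k .$$
We have $\omega_0\le C/\alpha$. For $k\ge1$ and $j=\min\{k,k_*\}$, the bound $r_t\le2$ gives
$$(4r_t/9)^k\le(8/9)^k(r_t/2)^j\le C(8/9)^k(q^t+\rho^j).$$
Hence
$$\omega_k\le C(8/9)^k\big(T+\rho^j/\alpha\big). \tag{12}$$
By Lemma 2, each order $k<k_*$ costs at most a constant times the $k$th term of (4), plus $O(dT)$.

For the orders $k\ge k_*$, put $\omega_*=T+\rho^{k_*}/\alpha$. If $\omega_*\le n$, then Lemma 2 and (12) bound their total cost by $Cd\omega_*$.

If $\omega_*>n$, store for each $i$ a point of the unit ball within $\eta=n/\omega_*$ of $\bar x_i$. This takes $O(nd\log(3/\eta))$ bits. Let $\tilde X_k$ be the tensors formed from these points. Changing one factor at a time shows that
$$X_k-\tilde X_k\in C(k+1)\eta\,3^{-k}\mathcal C_k .$$
Applying Lemma 2 to $\beta_k(X_k-\tilde X_k)$ costs $O(d\eta\omega_*)=O(nd)$ in total.

In both cases, the orders $k\ge k_*$ cost $O(nd\log(1+\omega_*/n))$. This is at most a constant times the last term of (4), plus $O(dT)$. Finally, $dT\le Cd\log d\le C'\Psi$ by (2). ∎

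### A.2 Proof of Theorem 2

We construct datasets with two special kinds of points. *Probes* are known in advance, and deleting them steers the optimum. *Carriers* hold hidden vectors that the steered optimum reveals.

**The datasets.** Fix $1\le k\le k_*$ and an integer $p\ge1$ such that
$$N:=(2p)^k\le(8K)^{-K}N_k. \tag{13}$$
Then $p\le d/(16K)$ and $N\le n/(8K)$. Take an orthogonal decomposition
$$\mathbb R^d=\operatorname{span}(e_0,e_1)\oplus U_1\oplus\dots\oplus U_k\oplus V,$$
where $e_0,e_1$ are orthonormal, each $U_t$ has a fixed orthonormal basis of size $p$, and $d':=\dim V\ge d/2$. Let $J$ be the set of the $N$ unit vectors $j=(j_1+\dots+j_k)/\sqrt k$ in which each $j_t$ is a signed basis vector of $U_t$.

The hidden information is a family $W=(w_j)_{j\in J}$ of vectors in $V$, with every coordinate in $[-\eta/\sqrt{d'},\eta/\sqrt{d'}]$. We require $W$ to be *odd*: negating any one $j_t$ negates $w_j$. Thus $W$ has $p^kd'$ free coordinates, and $\sum_jw_j=0$. For families indexed by $J$, write $\|W\|_J^2=N^{-1}\sum_j\|w_j\|^2$. Constants $\kappa,\xi,\eta\in(0,1/2]$ will be chosen below, in that order.

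The dataset $D_W$ has $n_a=n_0$ and $n_b=n-n_0$. In group $s$, exactly $\pi_sn_s:=\lceil n_s/2\rceil$ points have label 1. The others have label 0 and feature vector zero. The points with label 1 are as follows.

- **Carriers** lie in group $b$. For each $j\in J$ there are $\lfloor n/(8N)\rfloor$ copies of $\kappa e_1+\xi j+w_j$.
- **Probes** lie in group $a$ and have the form $\kappa e_1+e_0/2+u$. If $m\ge K$, take $\lfloor m/k\rfloor$ probes with $u=f/2$ for each signed basis vector $f$ of each $U_t$. For $l\in J$, the request $R_l$ removes those with $f\in\{l_1,\dots,l_k\}$. If $m<K$, take one probe with $u=l/2$ for each $l\in J$, and let $R_l$ remove it.
- **All remaining points** equal $\kappa e_1$ plus a multiple of $e_0$ that depends only on the group. Choose these multiples so that the mean $e_0$-coordinate among points of label 1 is $1/4$ in group $b$ and $1/4-\nu/(\pi_a\pi_b)$ in group $a$.

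There are at most $n_b/4$ carriers. There are at most $n_a/8$ probes, by $md\le n_0$ in the first case and by $n_0\ge n/K$ in the second. Since $\nu/(\pi_a\pi_b)\le1/8$, both multiples of $e_0$ lie in $[0,1/2]$. All feature vectors therefore lie in the unit ball.

The requests do not depend on $W$. They have a common size $m'\le m$ with $m'\asymp m$, and we put $n'=n-m'$. Every probe in $R_l$ has $\langle u,l\rangle=\sigma$, where $\sigma$ is $1/(2\sqrt k)$ in the first case and $1/2$ in the second. Moreover, $\sum_{R_l}u=m'\sigma l$.

Only pairs with label 1 contribute to the disparity vector, so
$$v_{D_W}=\frac{\pi_b}{n_a}\sum_{i\in G_a,\ y_i=1}\big(x_i-\kappa e_1-e_0/4\big)=-\nu e_0 .$$
Thus $D_W\in\mathcal D(n,n_0,\nu)$. The same formula gives, for every $W$,
$$v_{D_W\setminus R_l}=-(\nu'e_0+\zeta'l),\qquad\nu'=\frac{n_a\nu+\pi_bm'/4}{n_a-m'}\asymp\nu+\zeta,\qquad\zeta'=\frac{\pi_bm'\sigma}{n_a-m'}\asymp\zeta. \tag{14}$$
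Write $\theta_l(W)$ for the optimum on $D_W\setminus R_l$, and let $\psi(u)=\phi(-u)$.

**Lemma 4 (Steering).** *There are $\tau_0,\tau_1,r$, independent of $l$, such that $\theta_l(0)=\tau_0e_0+\tau_1e_1+rl$. They satisfy $c\kappa\le\tau_1\le\kappa/\lambda$ and $|r|\asymp\rho$, with constants independent of $\kappa$ and $\xi$.*

*Proof.* The dataset $D_0$ is invariant under signed permutations within each $U_t$, permutations of the blocks, and negation of $V$. This group acts transitively on $J$ and permutes the requests accordingly. The stabilizer of $l$ fixes only $\operatorname{span}(e_0,e_1,l)$. Uniqueness of the minimizer gives the stated form.

Put $z=\nu'\tau_0+\zeta'r$. At $\theta=\theta_l(0)$, equation (7) reads
$$\lambda\theta+2\gamma z(\nu'e_0+\zeta'l)=\frac1{n'}\sum_{i\notin R_l,\ y_i=1}\psi(\langle x_i,\theta\rangle)\,x_i .$$
Each value of $\psi$ here lies in $[\psi(1/\lambda),1]$, and at least $n/4$ terms come from group $b$. The $e_1$-component gives the bounds on $\tau_1$. All $e_0$-coordinates are nonnegative, so the $e_0$-component gives
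$$\lambda\tau_0+2\gamma z\nu'=B,\qquad\psi(1/\lambda)/16\le B\le1 .$$

For the $l$-component, first extend the sum to include $R_l$, and pair the points with opposite components in $U_1\oplus\dots\oplus U_k$. Each pair contributes a term $s(\psi(u+rs)-\psi(u-rs))$ with $|s|\le1$. Since $-1/4\le\psi'<0$, the extended sum divided by $n'$ equals $-hr$ for some $h\in[0,1/2]$. The points of $R_l$ contribute a positive amount $F\asymp m/n$ to it. With $\lambda'=\lambda+h$, we obtain
$$\lambda'r+2\gamma z\zeta'=-F .$$

Eliminating $\tau_0$ and $z$ yields
$$-\lambda'r=\frac{F(1+2\gamma\nu'^2/\lambda)+2\gamma\zeta'\nu'B/\lambda}{1+2\gamma\nu'^2/\lambda+2\gamma\zeta'^2/\lambda'} .$$
By (14), $\zeta'\le C\nu'$. The right side therefore has order $F+\gamma\zeta'\nu'/(1+\gamma\nu'^2)\asymp\rho$. ∎

**Lemma 5 (Recovery).** *For suitable constants $\kappa,\xi,\eta$, and all admissible $W,W'$,*
$$\big\|(\theta_l(W)-\theta_l(W'))_{l\in J}\big\|_J\ge c\,\frac{\rho^k}N\,\|W-W'\|_J .$$

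*Proof.* By analyticity, there is $u_K>0$ such that none of $\psi',\dots,\psi^{(K)}$ vanishes on $(0,u_K]$. Choose $\kappa$ with $2\kappa^2/\lambda\le u_K$, and put $u_0=\kappa\tau_1\in[c\kappa^2,\kappa^2/\lambda]$. Since $|r|\le1/\lambda$, we can then choose $\xi$ so that
$$[u_0-\xi|r|,\ u_0+\xi|r|]\subseteq[c\kappa^2/2,\ u_K].$$

At $\theta_l(0)$, carrier $j$ has logit $u_0+\xi r\langle l,j\rangle$, whatever the value of $W$. We claim that
$$\sum_{j\in J}\psi\big(u_0+\xi r\langle l,j\rangle\big)w_j=\Lambda w_l,\qquad|\Lambda|\asymp\rho^k, \tag{15}$$
where $\Lambda$ does not depend on $l$ or $W$.

If $j_t\perp l_t$ for some $t$, negating the first such $j_t$ preserves the logit and negates $w_j$. These terms cancel in pairs. The other terms have $j_t=\varepsilon_tl_t$ for signs $\varepsilon_t$, and then $w_j=\varepsilon_1\cdots\varepsilon_kw_l$. With $s=\xi|r|/k$, this gives
$$|\Lambda|=\Big|\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\,\psi\Big(u_0+s\sum_t\varepsilon_t\Big)\Big|=\Big|\int_{[-s,s]^k}\psi^{(k)}\Big(u_0+\sum_tz_t\Big)\,dz\Big| .$$
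The integrand has constant sign and magnitude of order 1. Hence $|\Lambda|\asymp s^k\asymp\rho^k$, proving (15).

Now define
$$\Gamma(\theta)=\nabla\mathcal L(\theta,D_W\setminus R_l)-\nabla\mathcal L(\theta,D_{W'}\setminus R_l).$$
By (14), only the carriers contribute to $\Gamma$. Each index $j$ has weight $\mu=\lfloor n/(8N)\rfloor/n'\asymp1/N$, so (15) gives
$$\Gamma(\theta_l(0))=-\mu\Lambda(w_l-w_l'). \tag{16}$$
Taking $W'=0$ and using strong convexity, we obtain
$$\|\theta_l(W)-\theta_l(0)\|\le\mu|\Lambda|\eta/\lambda. \tag{17}$$

The matrix $\psi'(\langle x,\theta\rangle)xx^\top$ is $C$-Lipschitz in $x$ on the unit ball, uniformly over $\theta\in\mathbb B$. Therefore $\Gamma$ is $C\|W-W'\|_J$-Lipschitz on $\mathbb B$, with $C$ independent of $\eta$.

By optimality, $\Gamma(\theta_l(W))$ is the difference between the gradients of $\mathcal L(\cdot,D_{W'}\setminus R_l)$ at $\theta_l(W')$ and at $\theta_l(W)$. The penalty gradient has no component in $V$. So the $V$-component of $\Gamma(\theta_l(W))$ has norm at most $(\lambda+\frac14)\|\theta_l(W)-\theta_l(W')\|$. Combining these facts with (16) and (17) gives
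$$\mu|\Lambda|\,\|w_l-w_l'\|\le(\lambda+\tfrac14)\|\theta_l(W)-\theta_l(W')\|+C\eta\,\mu|\Lambda|\,\|W-W'\|_J .$$
Take the root mean square over $l$, and choose $\eta$ so that $C\eta\le1/2$. ∎

#### A.2.1 Proof of Theorem 2

Let $S$ be the memory of the scheme. Since (4) has at most $K+1$ terms, it suffices to bound each of them by $CS$. The state is prefix-free and the tape is independent of the data. Hence, for any distribution over $\mathcal D(n,n_0,\nu)$,
$$I(D;\text{state},\text{tape})\le H(\text{state}\mid\text{tape})\le S. \tag{18}$$

**The term $k=0$.** Take the dataset $D_0$ above with $k=p=1$, and use the empty request. As in Lemma 4, the $e_1$-component of (7) gives $\|\theta^*_{D_0}\|\ge c$. The class $\mathcal D(n,n_0,\nu)$ is invariant under rotations. It therefore contains $(c'/\alpha)^{d-1}$ datasets whose optima are more than $4\alpha\sqrt{2/\lambda}$ apart.

Choose one of them uniformly. By (1) and Markov's inequality, the output identifies it with probability at least $3/4$. Fano's inequality and (18) give $S\ge cd\log(1+1/\alpha)$, since $\alpha\le d^{-1/K}$ and $d$ is large.

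**The terms $k\ge1$.** Draw the free coordinates of $W$ independently and uniformly. Run the unlearner separately on each request $R_l$, always from the same state and tape. The resulting family $(\hat\theta_l)_{l\in J}$ depends on $W$ only through the state and tape.

Let $\hat W$ be an admissible family that minimizes $\|(\theta_l(\hat W)-\hat\theta_l)_l\|_J$. The triangle inequality, Lemma 5 and (1) give
$$\mathbb E\|\hat W-W\|_J^2\le\Delta^2,\qquad\Delta=C\alpha N/\rho^k .$$
Each of the $p^kd'$ free coordinates is uniform on an interval of length $2\eta/\sqrt{d'}$, and their average squared error is at most $\Delta^2/d'$. Gaussians maximize differential entropy at a given second moment, so
$$S\ge I(W;\hat W)\ge p^kd'\log\frac{2\eta}{\Delta\sqrt{2\pi e}}=2^{-k}Nd'\log\frac{c_1\omega}N, \tag{19}$$
where $\omega=\rho^k/\alpha$ and $c_1>0$ is a constant.

Put $c_2=\min\{c_1/2,(8K)^{-K}\}$. If $\omega<2^K/c_2$, the $k$th term of (4) is $O(d)$, and the case $k=0$ already covers it.

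Otherwise choose the largest $N=(2p)^k$ that is at most $c_2\min\{\omega,N_k\}$. Such an $N$ exists because $d$ is large. It satisfies (13), and
$$N\asymp\min\{\omega,N_k\},\qquad c_1\omega/N\ge2\max\{1,\omega/N_k\}.$$
Then (19) gives $S\ge cd\omega$ when $\omega\le N_k$, and $S\ge cdN_k\log(2\omega/N_k)$ when $\omega>N_k$. In both cases, $S\ge c\,dN_k\log(1+\omega/N_k)$. ∎

### A.3 The Newton Update under a Strong Penalty

For one deletion from balanced groups, Theorem 1 and Lemma 1 of Oesterling et al. (2024) bound $\|\nabla\mathcal L(\theta^-_{D'},D')\|$ by $O(1/n)$, independently of $\gamma$. In their proof, a factor $\gamma$ is lost in the last line of the chain of inequalities for $\|\Delta\|_2$. The following example shows that some dependence on $\gamma$ is necessary. It does not use (2).

**Proposition 1.** *Let $d=\lambda=1$, and let $n$ be a multiple of 8. There is a dataset with balanced groups and a request of size one for which the Newton update*
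$$\theta^-_{D'}=\theta_D^*-\mathcal L'(\theta_D^*,D')/\mathcal L''(\theta_D^*,D')$$
*satisfies $\lim_{\gamma\to\infty}|\mathcal L'(\theta^-_{D'},D')|=c_0$, where $c_0>0$ does not depend on $n$.*

*Proof.* In each group, let half the points have $(x,y)=(1,1)$, a quarter have $(1,0)$, and a quarter have $(-1,0)$. Then $v_D=0$ and $g_D(\theta)=\phi(\theta)-3/4$. So $\theta^*=\theta_D^*$ is the positive solution of $\theta+\phi(\theta)=3/4$, for every $n$ and $\gamma$.

Delete one point $(1,0)$ from group $a$. Now $v_{D'}\ne0$, and hence $\theta^-_{D'}\to0$ as $\gamma\to\infty$. Since all $|x_i|=1$, the derivative $\mathcal L'(\cdot,D')$ equals $\phi$ plus an affine function. Therefore
$$\mathcal L'(\theta^-_{D'},D')=\phi(\theta^-_{D'})-\phi(\theta^*)-\phi'(\theta^*)(\theta^-_{D'}-\theta^*)\longrightarrow\phi(0)-\phi(\theta^*)+\theta^*\phi'(\theta^*).$$
The limit is nonzero because $\phi$ is strictly concave on $[0,\infty)$. ∎

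Adding a fixed perturbation $b\theta$ to the loss changes only the value of $\theta^*$ in this argument, and the limit remains nonzero unless $b=1/4$. The proposition concerns large $\gamma$, and does not contradict the experiments of Oesterling et al., whose main results use $\gamma\le10$.
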